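\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsthm,amsmath,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{On Digits, Log-Loss Scores and (No) Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single Log-Loss score can expose every label of a hidden dataset. Aggarwal, Xu, Feyisetan and Teissier proved this in 2020. Their proofs, and the later ones, rewrite the score in terms of odds, cancel a label-independent term, and decode what is left. In this paper, we give a three-sentence proof that works directly from the definition of the score. On $n$ datapoints, submit the predictions $x_i=\exp(-n\cdot 10^{n-i})$. The digits of the score before the decimal point are then the labels, in order. The same argument handles any number of classes and any known bound on additive noise.
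\end{abstract}

\section{Introduction}
The holder of a sensitive dataset will often agree to report how well a set of predictions performs on it, expecting an average to say little about any one record. For the Log-Loss metric this expectation is false. \citet{whitehill2018climbing} recovered the test labels of a Kaggle competition a few at a time. \citet{aggarwal2020primes} then proved that one exact query is enough: for every dataset size there is an explicit prediction vector whose Log-Loss scores are in 1-1 correspondence with the labelings, and the labeling can be recovered without a lookup table. This is the theorem we reprove.

To picture the attack, suppose that a contestant submits one prediction vector for a test set with hidden labels $[1,0,1,0]$. With the earlier vectors, the contestant receives a number and sets about computing the labels from it.

\textit{Can the leaderboard be made to display the labels itself?}

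It can. With the vector used here, it displays $1010.0046\ldots$ We make each label $1$ cost an exact power of ten. The labels $0$ then cost less than one in total, so their cost never has to be computed. As in the original theorem, the adversary knows only the size of the dataset, trains no model, and queries an oracle that scores all the datapoints truthfully.

\subsection{Related Work}\label{sec:related}
\citet{aggarwal2020primes} give two constructions. One uses twin primes and is conditional, and the other uses binary representations. The shortest published proof that we know is that of \citet[Theorem~1]{aggarwal2021label}, which uses ordinary primes. \citet{aggarwal2022reconstructing} extend both the prime and the binary method to other losses. For Log-Loss, all of these arguments take three steps. First, they substitute $x_i=v_i/(1+v_i)$, or an equivalent form, and derive the identity
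\begin{equation}\label{eq:odds}
n\cdot LL(\mathbf{x},\ell)=\sum_{i=1}^n\log_e(1+v_i)-\log_e\prod_{i:\ell_i=1}v_i .
\end{equation}
Second, they remove the first sum, by computing it or by comparing two labelings. Third, they show that the remaining product determines the labeling, through unique factorization or through the binary expansion of an exponent.

Our proof replaces the first two steps by the inequality $1-1/e>1/e$. Of the third step it keeps only the fact that an integer determines its digits. The earlier proofs are already short, so the gain is less in length than in what is needed: we use no change of variables, no closed form for the score, no normalizing constant and no primes.

Positional encoding of labels is not our idea. Besides the papers above, \citet{xie2018attack} uses it against RMSE leaderboards, and we recall that the Kaggle script of \citet{trott2017perfect} read labels in batches from logits proportional to powers of two. The closest precursor of our vector is a worked example of \citet{whitehill2018climbing}, with two datapoints and three classes, that uses the probabilities $e^{-1},e^{-2},e^{-4},e^{-8}$ and identifies one labeling from its score. Whitehill also remarks, without a proof or an efficient decoder, that random real predictions separate all labelings almost surely. What we add is the observation that, with the right scaling, such pure exponentials put the whole labeling in the integer part of the score and everything else in the fractional part.

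\subsection{Log-Loss Metric}
Throughout, $D=[d_1,\dots,d_n]$ is a dataset of size $n\ge1$.

\begin{definition}[Log-Loss]\label{def:logloss}
The Log-Loss of a prediction vector $\mathbf{x}\in(0,1)^n$ on a labeling $\ell\in\{0,1\}^n$ of $D$ is
\[
LL(\mathbf{x},\ell)=-\frac1n\sum_{i=1}^n\bigl(\ell_i\log_e x_i+(1-\ell_i)\log_e(1-x_i)\bigr).
\]
\end{definition}
If the oracle omits the factor $1/n$, the adversary can supply it.

\section{An Algorithm for Exact Inference from One Score}\label{sec:algorithm}
This section proves the theorem for binary labels and then for any number of classes.

\subsection{Inference using the Integer Part}
Fix an integer base $B\ge2$, for instance $B=10$. Algorithm~\ref{alg:digits} describes the attack, and the next theorem shows that it is correct.

\begin{algorithm}[ht]
Submit the prediction vector $\mathbf{x}$ with $x_i=\exp(-nB^{n-i})$. Write the integer part of the score in base $B$, padded with leading zeros to $n$ digits. Return these digits.
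\caption{Inference using the Integer Part}
\label{alg:digits}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every dataset $D$ and every labeling $\ell\in\{0,1\}^n$, the vector of Algorithm~\ref{alg:digits} satisfies
\[
\lfloor LL(\mathbf{x},\ell)\rfloor=\sum_{i=1}^n\ell_iB^{n-i},
\]
the integer with base-$B$ digits $\ell_1\ell_2\cdots\ell_n$. In particular, the scores are in 1-1 correspondence with the labelings.
\end{theorem}
\begin{proof}
A datapoint $d_i$ with label $1$ adds exactly $-\frac1n\log_e x_i=B^{n-i}$ to the score. One with label $0$ adds $-\frac1n\log_e(1-x_i)$, which lies in $(0,1/n)$ because $1>1-x_i\ge1-1/e>1/e$. There are at most $n$ of the latter, so together they add less than $1$.
\end{proof}

For example, take $n=2$ and $B=10$, so that $\mathbf{x}=[e^{-20},e^{-2}]$. To four decimal places, the possible scores are
\begin{align*}
LL(\mathbf{x},[0,0])&\approx\mathbf{00}.0727, & LL(\mathbf{x},[0,1])&\approx\mathbf{01}.0000,\\
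LL(\mathbf{x},[1,0])&\approx\mathbf{10}.0727, & LL(\mathbf{x},[1,1])&=\mathbf{11}.0000.
\end{align*}

The predictions can also be made rational. The proof uses nothing about the base of the logarithm except $e>2$, so it holds with $3$ in place of $e$. Thus, for $x_i=3^{-nB^{n-i}}$, the labels are the digits of $\lfloor LL(\mathbf{x},\ell)/\log_e3\rfloor$.

\subsection{Extension to $K$ Classes}
Let the labels lie in $\{0,\dots,K-1\}$. The adversary now submits a probability $x_{i,k}$ for each datapoint $i$ and class $k$, and the score is $-\frac1n\sum_i\log_e x_{i,\ell_i}$. Take $B\ge K$, set $x_{i,k}=\exp(-nkB^{n-i})$ for $1\le k<K$, and give the remaining probability to class $0$. Then
\[
x_{i,0}>1-\sum_{k\ge1}e^{-k}=1-\frac1{e-1}>0.4>\frac1e .
\]
A label $k\ge1$ on $d_i$ adds exactly $kB^{n-i}$ to the score, and a label $0$ adds an amount in $(0,1/n)$. The integer part of the score is therefore once more the numeral $\ell_1\ell_2\cdots\ell_n$.

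\subsection{Inference using the Original Vectors}
\citet{aggarwal2020primes} state their Theorems~1 and~2 for two particular vectors. Theorem~\ref{thm:main} needs neither, but we verify both so that those statements are also covered as worded. These checks condense the earlier arguments, and we claim no novelty for them.

Their Theorem~2 takes $x_i=\alpha_i/(1+\alpha_i)$ with $\alpha_i=2^{2^{i-1}}$. This score, too, can be read through an integer part. In bits, a label $1$ on $d_i$ costs $\varepsilon_i=\log_2(1+1/\alpha_i)$, and a label $0$ costs $2^{i-1}+\varepsilon_i$. Repeated use of $(1-t)(1+t)=1-t^2$ gives $\frac12\prod_i(1+1/\alpha_i)=1-2^{-2^n}$, so $0<\sum_i\varepsilon_i<1$. Hence
\[
\left\lfloor\frac{n\cdot LL(\mathbf{x},\ell)}{\log_e2}\right\rfloor=\sum_{i=1}^n(1-\ell_i)2^{i-1},
\]
and the binary digits of this integer determine $\ell$.

Their Theorem~1 takes $x_i=p_i/(p_i+2)$, where the $p_i$ are distinct odd primes with $p_i+2$ also prime. Here
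\[
e^{-n\cdot LL(\mathbf{x},\ell)}\prod_{i=1}^n(p_i+2)=\prod_{i=1}^n p_i^{\ell_i}\,2^{1-\ell_i}.
\]
A prime that divides a product divides one of its factors, so $p_k$ divides this integer exactly when $\ell_k=1$. The primality of $p_i+2$ plays no role.

\section{Adapting to Noisy and Truncated Scores}\label{sec:precision}
Must the score be reported exactly? Algorithm~\ref{alg:digits} already discards the fractional part, and a change of scale lets it discard any bounded error.

\begin{theorem}\label{thm:noise}
Let $\tau\ge0$, $c=2\tau+1$ and $x_i=\exp(-cnB^{n-i})$. If $\ell\in\{0,1\}^n$ and $|s-LL(\mathbf{x},\ell)|\le\tau$, then $\lfloor(s+\tau)/c\rfloor=\sum_i\ell_iB^{n-i}$.
\end{theorem}
\begin{proof}
Write $M=\sum_i\ell_iB^{n-i}$. The labels $1$ add exactly $cM$ to the score. Since $x_i\le1/e$, the labels $0$ add an amount in $[0,1)$, as before. Hence $cM\le s+\tau<cM+1+2\tau=c(M+1)$.
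\end{proof}

Single-query inference under bounded noise is due to \citet{aggarwal2021label}, whose decoder searches all labelings. \citet{aggarwal2022reconstructing} give a decoder that searches for a nearest squarefree integer. Theorem~\ref{thm:noise} needs no search. Their powers-of-two vector could also be decoded by rounding, once the first sum in \eqref{eq:odds} is subtracted.

Next, suppose that the oracle truncates the score to $\phi\ge1$ significant decimal digits, and let $m=\lfloor\phi\log_210\rfloor$. Split $D$ into blocks of at most $m$ datapoints. To query a block, predict $\exp(-n2^{m-j})$ on its $j$th datapoint and $1/2$ outside it. Each datapoint outside the block adds $(\log_e2)/n<1/n$, whatever its label. By the proof of Theorem~\ref{thm:main}, the integer part of the score lists the labels of the block in binary. This integer is less than $2^m\le10^\phi$, so it survives truncation, and $\lceil n/m\rceil$ queries recover all the labels.

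These statements limit the precision of the answer, and not that of the query. Our predictions are doubly exponentially close to the ends of $[0,1]$, as are those in the binary construction of \citet{aggarwal2020primes}. The prime constructions have moderate entries, but rely on a very accurate score. Extreme entries are unavoidable if the integer part is to determine the labels, by the counting argument of \citet[Proposition~1]{whitehill2018climbing}. Indeed, if every $x_i$ lies in $[\gamma,1-\gamma]$, then every score lies in $[0,\log_e(1/\gamma)]$, so $2^n$ distinct integer parts force $\log_e(1/\gamma)\ge2^n-1$. Algorithm~\ref{alg:digits} with $B=2$ has $\log_e(1/\gamma)=n2^{n-1}$.

\section{Exact Membership Inference from One Score}
The application that motivated \citet{aggarwal2020primes} carries over unchanged. Given $n$ candidate records, let $\ell_i=1$ when the $i$th record belongs to the training set of some model. Suppose that an auditor accepts membership probabilities and reports their Log-Loss against $\ell$. By Theorem~\ref{thm:main}, its answer to the vector of Algorithm~\ref{alg:digits} has the digit $1$ in exactly the positions of the training records. The model is never consulted, so it does not matter whether it overfits.

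\section{Conclusion and Future Work}
Exact label inference from one Log-Loss query follows from the definition of the score, positional notation and the inequality $e>2$. The labels $1$ write the integer part of the score, and the labels $0$ are too cheap to disturb it.

The argument exploits the fact that Log-Loss is unbounded, and practical oracles often remove this feature by clipping predictions. It would be interesting to have an equally direct argument that gives the optimal number of queries against an oracle that both clips its inputs and rounds its output.

\begin{thebibliography}{6}

\bibitem[Aggarwal et~al.(2020)]{aggarwal2020primes}
Abhinav Aggarwal, Zekun Xu, Oluwaseyi Feyisetan, and Nathanael Teissier. 2020.
\newblock On primes, log-loss scores and (no) privacy.
\newblock arXiv:2009.08559.

\bibitem[Aggarwal et~al.(2021)]{aggarwal2021label}
Abhinav Aggarwal, Shiva Prasad Kasiviswanathan, Zekun Xu, Oluwaseyi Feyisetan, and Nathanael Teissier. 2021.
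\newblock Label inference attacks from log-loss scores.
\newblock In \emph{ICML}. arXiv:2105.08266.

\bibitem[Aggarwal et~al.(2022)]{aggarwal2022reconstructing}
Abhinav Aggarwal, Shiva Prasad Kasiviswanathan, Zekun Xu, Oluwaseyi Feyisetan, and Nathanael Teissier. 2022.
\newblock Reconstructing test labels from noisy loss functions.
\newblock In \emph{AISTATS}. arXiv:2107.03022.

\bibitem[Trott(2017)]{trott2017perfect}
Oleg Trott. 2017.
\newblock The ``perfect score'' script.
\newblock Kaggle notebook, Data Science Bowl 2017. Cited from memory.

\bibitem[Whitehill(2018)]{whitehill2018climbing}
Jacob Whitehill. 2018.
\newblock Climbing the Kaggle leaderboard by exploiting the log-loss oracle.
\newblock In \emph{Workshops at the Thirty-Second AAAI Conference on Artificial Intelligence}. arXiv:1707.01825.

\bibitem[Xie(2018)]{xie2018attack}
Cong Xie. 2018.
\newblock Attack RMSE leaderboard: An introduction and case study.
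\newblock arXiv:1802.04947.

\end{thebibliography}

\end{document}
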